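# When Is a Group DAG Causal? A Sharp Threshold in the Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group DAG represents the conditional independencies between known groups of variables. Its arcs need not be causal: even for a compelled arc $A\to B$, some variable DAG with the same groupwise independencies has an arc from $B$ to $A$. We ask whether such variable DAGs are exceptional or typical, and show that the answer has a sharp threshold. Consider $k$ groups of $m$ variables each. If $m\ge(1+\varepsilon)k\log_2k$, then for every group DAG almost all equivalent variable DAGs obey all compelled arcs, and every directed path of compelled arcs is a strong causal relation. The exceptions form a fraction of at most $2^{-m+o(m)}$, and this rate is optimal. If $m\le(1-\varepsilon)k\log_2k$, there is a group DAG for which almost all equivalent variable DAGs contradict a constant fraction of the compelled arcs. We determine the threshold more generally for every prior that charges a constant factor per arc.

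## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG), and part of it can be recovered from conditional independencies. Some arcs have the same direction in all DAGs that express the observed independencies. These arcs are called compelled, and under standard assumptions they are causal.

In many applications the objects of interest are groups of variables, such as pathways of genes or regions of the brain. One can then test independencies between whole groups and summarize them in a group DAG. Parviainen and Kaski [12] introduced this setting and showed that the causal reading breaks down in it. They call a group $A$ a strong cause of a group $B$ if $A$ influences $B$ and $B$ does not influence $A$. By their Theorem 8, no arc of a group DAG guarantees strong causality once every group has at least two variables.

Their proof uses a very special variable DAG, in which the reversed influence is isolated from everything else. It is therefore natural to ask what happens for most variable DAGs. *Among all variable DAGs that have a given group DAG, how many agree with its compelled arcs?* In Bayesian terms, we ask for the posterior probability that the causal reading is right, given the outcomes of all groupwise independence tests.

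We start by defining this probability and stating the results (Section 3). For $k$ groups of size $m$ and the uniform prior, the critical group size is $k\log_2k$. Above it, the causal reading is almost always right, whatever the group DAG is (Section 4). Below it, there are group DAGs for which the reading is almost always wrong on a constant fraction of the compelled arcs (Section 5).

The threshold comes from a competition between two factors. A variable DAG can escape an orientation by omitting almost all arcs between two adjacent groups, which costs a factor of about $2^{m^2}$ in the count. In return, the variables downstream may be ordered freely, which can gain a factor of about $k^{km}$.

### 1.1. Related Work

The closest work is that of Parviainen and Kaski [12]. In addition to the negative result above, they estimated by simulation how often a random variable DAG has a group DAG at all. They also generated variable DAGs for a given group DAG by a Markov chain, for which the uniform distribution studied here is stationary.

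Wahl, Ninad and Runge [17] extended the framework to graphs with cycles and latent variables. They gave sufficient conditions for groupwise faithfulness and discussed the difference between apparent and true causes. Anand et al. developed causal inference [1] and causal discovery [2] for clusters under the assumption that contracting the clusters leaves an acyclic graph. Yvernes et al. [18] removed this assumption from the inference problem. These works seek conclusions that hold for every compatible variable graph. We assume no acyclicity between groups and ask which conclusions hold for almost every such graph. We know of no earlier result of this kind.

For individual variables, Schmid and Sly [14] studied the Markov equivalence classes of random DAGs. Our question does not arise there, because a compelled arc has no exceptions.

Our proof follows the pattern of typical-structure theorems in extremal combinatorics, such as those of Kühn et al. [9] for digraphs: we find an approximate structure first and then remove the exceptional nodes. Here the number of groups may grow almost as fast as their size. We borrow the cloning of nodes from Zykov [19] and a way of counting independent sets from Kleitman and Winston [7].

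## 2. Preliminaries

### 2.1. Bayesian Networks

We assume familiarity with d-separation. A *v-structure* is a pair of arcs $x\to y\leftarrow z$ with $x$ and $z$ nonadjacent. Two DAGs are *Markov equivalent* if they have the same d-separations, and an arc is *compelled* if it occurs in every equivalent DAG. An arc $x\to y$ is *covered* if the parents of $y$ are exactly $x$ and the parents of $x$. The *moral graph* is obtained by joining nodes that have a common child and dropping all directions.

We use the following standard facts. In the first two, $x$ and $y$ are distinct nodes outside $S$.

* **(F1)** The nodes $x,y$ are d-connected given $S$ if and only if they are joined by an *active walk*, that is, a walk on which an interior occurrence of a node is head-to-head exactly when the node is in $S$ [15].
* **(F2)** If $x,y$ are d-connected given $S$, they are joined by a path avoiding $S$ in the moral graph of any ancestral set containing $S\cup\{x,y\}$ [10].
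* **(F3)** D-separation satisfies the semigraphoid axioms. Given a topological order, all d-separations follow by these axioms from the statements that each node is separated from its earlier nonparents by its parents [16].
* **(F4)** The compelled arcs are obtained from the skeleton by orienting the v-structures and then repeatedly orienting $x-z$ as $x\to z$ in the following cases [11]. R1: $y\to x$, with $y,z$ nonadjacent. R2: $x\to y\to z$. R3: $x-y_1\to z$ and $x-y_2\to z$, with $y_1,y_2$ nonadjacent.
* **(F5)** Some topological order can be cut into consecutive parts, the *chain components*, so that the compelled arcs are exactly the arcs between different parts [3].
* **(F6)** Reversing a covered arc gives an equivalent DAG, and any two equivalent DAGs are linked by a sequence of such reversals [4].

### 2.2. Variable Groups

The node set $N$ is partitioned into $k$ groups of size $m$, and $n=km$. A *variable DAG* $G$ is a DAG on $N$, and a *group DAG* $H$ is a DAG on the groups. Adjacency of groups always refers to $H$.

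Following [12], $G$ is *groupwise Markov equivalent* to $H$ if, for all groups $A,B$ and all sets $S$ of other groups, $S$ d-separates $A$ and $B$ in $H$ exactly when $\bigcup S$ d-separates them in $G$. We write $\mathcal G(H)$ for the set of these variable DAGs. It is nonempty, since we can place a copy of $H$ on one node of each group.

We use the graphical form of the causal notions of [12]. A group $A$ is a *cause* of $B$ if $G$ has a directed path from $A$ to $B$. It is a *strong cause* if, in addition, $B$ is not a cause of $A$.

## 3. Typical Causal Interpretation

Fix $p\in(0,1)$, and let $q=1-p$ and $\lambda=\ln(1/q)$. We give a variable DAG with $|G|$ arcs a prior probability proportional to $(p/q)^{|G|}$. This is a standard form of structure prior [5], and it is uniform when $p=1/2$. Conditioning on the groupwise independencies gives the distribution
$$P_H(G)\propto(p/q)^{|G|},\qquad G\in\mathcal G(H).$$

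**Definition 1 (Conformity).** A variable DAG $G$ *contradicts* a compelled arc $A\to B$ of $H$ if it has an arc from $B$ to $A$. It *conforms* to $H$ if it contradicts no compelled arc and every node has a neighbor in every group adjacent to its own.

Conformity justifies the causal reading of $H$. Suppose that $G\in\mathcal G(H)$ conforms and that a directed path of compelled arcs leads from $A$ to $B$. The path can be followed in $G$ from any node of $A$. Moreover, $G$ has no arcs between nonadjacent groups, so none of its arcs leads to an earlier chain component. Hence $A$ is a strong cause of $B$. If all arcs of $H$ are compelled, then contracting the groups of $G$ gives exactly $H$, and the calculus of [1] applies to $H$.

Next, we state the main results. All asymptotic notation refers to $m\to\infty$ with $p$ and $\varepsilon\in(0,1)$ fixed, and it is uniform in $k$ and $H$.

**Theorem 2.** *Let $k\ln k\le(1-\varepsilon)\lambda m$. For every group DAG $H$ on $k$ groups of size $m$, a variable DAG drawn from $P_H$ conforms to $H$ with probability at least $1-q^{m-o(m)}$.*

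**Theorem 3.** *There is a constant $\gamma=\gamma(p)>0$ with the following property. Let $k\ln k\ge(1+\varepsilon)\lambda m$, where $m$ is sufficiently large. Then there is a group DAG $H$ on $k$ groups of size $m$, with at least one compelled arc, such that a variable DAG drawn from $P_H$ contradicts at least a fraction $\gamma$ of the compelled arcs with probability at least $1-2^{-m}$.*

Note that a contradicted arc is not a strong causal relation. For $p=1/2$ the two theorems meet at $m=k\log_2k$. The error rate in Theorem 2 is optimal already for a single v-structure.

**Proposition 4.** *Let $H$ be $X\to Z\leftarrow Y$. For large $m$, the arc $X\to Z$ is contradicted with probability at least $pq^m/(4m^2)$.*

*Proof.* Weight a DAG by a factor $p$ for each arc and a factor $q$ for each nonadjacent pair of nodes in equal or adjacent groups. Let $\alpha_j$ be the total weight of the DAGs on a single group of $j$ nodes. Deleting a sink shows that $\alpha_m\le m\alpha_{m-1}$. The conforming members of $\mathcal G(H)$ weigh at most $\alpha_m^3$, so by Theorem 2 all members weigh at most $2\alpha_m^3$.

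Fix $x\in X$ and $z\in Z$. Take arbitrary DAGs on $X\setminus\{x\}$, $Y$ and $Z\setminus\{z\}$. Include $z\to x$ and no arc between $Y$ and $z$. Join each remaining pair in equal or adjacent groups with probability $p$, directing it along the order $X\setminus\{x\},Y,z,x,Z\setminus\{z\}$. Then $X$ and $Y$ have no common ancestor. With probability at least $1/2$, some node of $Z$ has parents in both, and then the DAG is in $\mathcal G(H)$. These DAGs weigh at least $\alpha_{m-1}^2\alpha_m\,pq^m/2$. ∎

## 4. Large Groups

In this section we prove Theorem 2. We first enlarge $\mathcal G(H)$ to a class defined by local conditions. Then we show that almost every member of the larger class conforms to $H$ and belongs to $\mathcal G(H)$.

### 4.1. Admissible DAGs

Let $\Gamma$ be the undirected graph on $N$ that joins two nodes when their groups are equal or adjacent. Consider a directed graph whose skeleton is a subgraph of $\Gamma$. A *triple* is a path $a,b,c$ in it, with groups $A,B,C$, such that $A$ and $C$ are distinct and nonadjacent. The triple is *wrong* if exactly one of the statements $a\to b\leftarrow c$ and $A\to B\leftarrow C$ holds.

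**Definition 5 (Admissibility).** A DAG on a subset of $N$ is *admissible* if its skeleton is a subgraph of $\Gamma$ and it has no wrong triple. We write $\mathcal A$ for the set of admissible DAGs on $N$.

We have $\mathcal G(H)\subseteq\mathcal A$. To see this, let $A,C$ be nonadjacent and let $S$ d-separate them in $H$. A common neighbor $B$ lies outside $S$ exactly when $A\to B\leftarrow C$. Thus an arc between $A$ and $C$, or a wrong triple with ends in $A$ and $C$, would be an active walk given $\bigcup S$.

**Definition 6 (Gap).** A *gap* of $G\in\mathcal A$ consists of nodes $c,a$ and a group $B$ such that

* either $c=a$ or $c\to a$ is an arc of $G$;
* $B$ is adjacent to the groups of both $c$ and $a$;
* $a$ has no parent in $B$, and $c$ has no child in $B$.

The next two lemmas hold for all $k$ and $m$. They are proved in Appendix A.

**Lemma 7.** *Let $G\in\mathcal A$. Suppose that a topological order of $H$ is cut into consecutive parts so that no arc of $G$ leads to an earlier part, and no arc of a v-structure of $H$ lies within a part. Then every d-separation of $H$ holds between the corresponding groups in $G$.*

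**Lemma 8.** *If $G\in\mathcal A$ has no gap, then $G$ conforms to $H$ and $G\in\mathcal G(H)$.*

### 4.2. Counting Orientations

If the skeleton of $G$ is a spanning subgraph of a graph $F$ with $|F|$ edges, the *weight* of $G$ relative to $F$ is $p^{|G|}q^{|F|-|G|}$. The weight of a set of DAGs is the sum of their weights. We write $w$ for weight relative to $\Gamma$, so that $P_H(G)=w(G)/w(\mathcal G(H))$.

For an acyclic orientation $O$ of $F$, let $O_p$ be obtained by keeping each arc independently with probability $p$. The weight of $G\subseteq O$ is the probability that $O_p=G$. The *distance* between two orientations is the number of edges on which they differ.

**Lemma 9.** *Let $F$ be a graph on at most $n$ nodes.*

*(a) At most $(2e(1+2d/n))^n$ acyclic orientations are within distance $d$ of a given one.*

*(b) Let $\mathcal O$ be a set of acyclic orientations of $F$. Let $\mathcal P$ be a property of undirected graphs that the skeleton of $O_p$ has with probability at least $1/2$. The DAGs that lie in a member of $\mathcal O$ and whose skeleton has $\mathcal P$ weigh at least $|\mathcal O|e^{-O(n)}$, where the implied constant depends only on $p$.*

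*Proof.* We use the classical fact that an acyclic orientation is determined by its in-degrees. Indeed, if two orientations have the same in-degrees, the arcs of one that are reversed in the other form a union of directed cycles.

At distance $d$, the in-degree vectors differ by an integer vector of $\ell_1$-norm at most $2d$. There are at most $2^n\binom{n+2d}{n}$ such vectors, which proves (a).

For (b), let $\omega(G)$ be the weight of $G$ and let $\nu(G)$ be the number of members of $\mathcal O$ that contain $G$. The sum of $\omega(G)\nu(G)$ over the DAGs in question is at least $|\mathcal O|/2$. On the other hand,
$$\sum_G\omega(G)\nu(G)^2=\sum_{O,O'\in\mathcal O}q^{\operatorname{dist}(O,O')}\le|\mathcal O|\Big(\sum_{j\in\mathbb Z}q^{|j|/2}\Big)^n .$$
The claim follows from the Cauchy–Schwarz inequality. ∎

For the rest of Section 4 we assume $k\ln k\le(1-\varepsilon)\lambda m$ and write $\ell=\ln m$. Then
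$$k=O(m/\ell),\qquad n=O(m^2/\ell),\qquad \ln n=O(\ell).$$
Let $g$ be the number of admissible acyclic orientations of $\Gamma$. Orienting the edges between groups as in $H$ and ordering each group arbitrarily shows that $g\ge(m!)^k$. Together with Lemma 9(b), this gives
$$n!\le k^ng\qquad\text{and}\qquad w(\mathcal A)\ge g\,e^{-o(m^2)}.\tag{1}$$

An acyclic orientation $O$ of $\Gamma$ orders each group linearly. Let $L=\lceil\ell^2\rceil$, and call a node *inner* if it is not among the first $L$ or the last $L$ nodes of its group. We call $O$ *nearly admissible* if some set $D$ of at most $(1-\varepsilon/2)m^2$ edges contains an edge of every wrong triple of inner nodes.

The following lemma is the source of the sharp constant. It says that giving up this many edges buys essentially no new orientations.

**Lemma 10.** *There are at most $g\,e^{o(m^2)}$ nearly admissible orientations.*

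*Proof.* Let $O$ be nearly admissible, with edge set $D$. We will find a large admissible part of $O$ and show that the rest has a short description.

*Choosing the core.* Pick one inner node from each group uniformly at random. The chosen nodes span an edge of $D$ with probability at most $|D|/(m-2L)^2\le1-\varepsilon/3$. The expected sum of their degrees in $D$ is at most $2|D|/(m-2L)\le2m$. By Markov's inequality, some choice $\tau$ spans no edge of $D$ and has degree sum at most $8m/\varepsilon$.

Let $h=\lceil m/\ell\rceil$. Call a node *regular* if it is inner, has degree at most $h/3$ in $D$, and is not joined to $\tau$ by an edge of $D$. The number of irregular nodes is at most
$$2kL+6m^2/h+8m/\varepsilon=O(m\ell).$$
A group is *light* if more than half of its nodes are regular, and *heavy* otherwise. In a light group, the first $h$ regular nodes form the *early margin*, the last $h$ form the *late margin*, and the other regular nodes belong to the *core*. In a heavy group, only the node of $\tau$ belongs to the core. The core thus meets every group. The nodes outside the core and the margins are *leftover*. They are irregular or lie in heavy groups, so their number is at most some $t=O(m\ell)$.

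*The core, alone or together with any one margin node $v$, is admissible.* Suppose that it contains a wrong triple $a,b,c$. One at a time, we replace each member that is a core node of a light group by a margin node of the same group. If $b$ is head-to-head, we use the late margin for $b$ and the early margins for $a$ and $c$. Otherwise we may assume $b\to a$, and we use the early margin for $b$ and the late margins for $a$ and $c$. In both cases the triple stays wrong.

The members that are not replaced lie in $\tau\cup\{v\}$, which spans no edge of $D$. No margin node is joined to $\tau$ in $D$, and each regular member already fixed is joined to at most $h/3$ of the $h$ candidates. So the replacements can be chosen to avoid $D$. This gives a wrong triple of inner nodes with no edge in $D$, a contradiction.

*Given $O$ on the core, a margin node $v$ has at most $n$ possible parent sets $P$ in the core.* Let $P^*$ consist of the core nodes whose groups are parents in a v-structure of $H$ with the group of $v$ in the middle. Since the core meets every group, admissibility gives $P^*\subseteq P$. It also shows that $P\setminus P^*$ is a clique of $\Gamma$. If this clique is nonempty, let $u$ be its last node. By acyclicity, $P$ consists exactly of $P^*$, the node $u$, and the core parents of $u$ that are adjacent to $v$ in $\Gamma$. Thus $P$ is either $P^*$ or is determined by $u$.

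*Counting.* Fix a topological order of $O$. Then $O$ is determined by the following data:

1. the partition into core, margin and leftover nodes, in at most $3^n$ ways;
2. the orientation of the core, in at most $g$ ways;
3. the core parents of the margin nodes, in at most $n^{2hk}$ ways;
4. the order of all non-core nodes, in at most $n^{2hk+t}$ ways;
5. for each group, the interleaving of its core nodes with the leftover nodes, in at most $\binom{m+t}{m}^k$ ways in all.

For item 2, an admissible orientation of the core extends to one of $\Gamma$: in a topological order, insert each missing node right after a core node of its group. The logarithms of the other four bounds add up to $O(n+m\ell^2+n\ln\ell)=o(m^2)$. ∎

### 4.3. Excluding Gaps

For each $G\in\mathcal A$, fix an acyclic orientation $O(G)$ of $\Gamma$ that contains $G$. Let $v$ be a node and $A$ a group adjacent to the group of $v$. The arcs of $O(G)$ from $A$ to $v$ form a *star* centered at $v$, and so do the arcs from $v$ to $A$. A star is *vacant* if it contains no arc of $G$. We note that

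$$\text{every wrong triple of }O(G)\text{ has an arc in a vacant star centered at its middle node.}\tag{2}$$

Otherwise we could replace both arcs by arcs of $G$ from the same stars and obtain a wrong triple of $G$.

Fix $\delta\in(0,1)$. We call $G\in\mathcal A$ *typical* if the following conditions hold.

* **(T1)** $O(G)$ is nearly admissible.
* **(T2)** For every group $U$, at most $\delta m^2$ arcs of $O(G)$ with an end in $U$ lie in vacant stars.
* **(T3)** In every clique of $\Gamma$ with at least $\delta m$ nodes, at least a fraction $p/2$ of the pairs are adjacent in $G$.

**Lemma 11.** *For fixed $\delta$, the atypical members of $\mathcal A$ weigh at most $e^{-\Omega(m^2)}w(\mathcal A)$.*

*Proof.* In a triple of inner nodes, both stars at the middle node that contain an arc of the triple have more than $L$ arcs. Hence, if (T1) fails, (2) shows that the vacant stars with more than $L$ arcs cover more than $(1-\varepsilon/2)m^2$ arcs. Take a minimal subfamily that still does so. It covers at most $2m^2$ arcs, and each arc lies in at most two stars, so the subfamily has at most $4m^2/L$ members.

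For a given orientation there are at most $(2nk+1)^{4m^2/L}=e^{o(m^2)}$ such families. By (1), the DAGs violating (T1) therefore weigh at most
$$n!\,e^{o(m^2)}q^{(1-\varepsilon/2)m^2}\le g\exp\big(mk\ln k-(1-\varepsilon/2)\lambda m^2+o(m^2)\big)\le g\,e^{-\Omega(m^2)}.$$

Now fix a nearly admissible orientation $O$. At most $4n$ stars contain an arc with an end in a given group. Thus $O_p$ violates (T2), with respect to $O$, with probability at most $k2^{4n}q^{\delta m^2}=e^{-\Omega(m^2)}$. By the Chernoff bound and a union bound over at most $2^n$ cliques, it violates (T3) with probability $e^{-\Omega(m^2)}$. We sum over $O$ using Lemma 10 and apply (1). ∎

**Lemma 12.** *The typical members of $\mathcal A$ that have a gap weigh at most $q^{(1-4\delta)m}\,2^{3\delta m}e^{o(m)}\,w(\mathcal A)$.*

*Proof.* Fix $c,a,B$, for which there are at most $n^2k=e^{o(m)}$ choices, and let $R=\{c,a\}$. Let $G'=G-R$ for some typical $G$, and let $w'$ be the weight of $G'$ relative to $\Gamma-R$. We compare all admissible extensions of $G'$ to $N$ with those in which $c,a,B$ is a gap.

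*All extensions.* Let $G^+$ be $O(G)$ with the arcs of vacant stars removed. It contains $G$, and it is admissible by (2). By (T2), for each $v\in R$ there is a node $u_v\notin R$ in the same group that has lost at most $2\delta m$ arcs.

Add each $v\in R$ to $G'$, giving it the parents and children outside $R$ that $u_v$ has in $G^+$. The map that sends $v$ to $u_v$ and fixes the other nodes preserves groups and sends arcs to arcs of $G^+$. Hence the new graph is acyclic and admissible, and it stays so if we drop any of the new arcs. It uses all but at most $4\delta m+4$ of the edges of $\Gamma$ that meet $R$. So the admissible extensions of $G'$ weigh at least
$$w'q^{4\delta m+4}.\tag{3}$$

*Sets of ancestors.* Let $Q$ be a clique of $\Gamma-R$. In any extension, the ancestors of $v\in R$ that lie in $Q$ form a set closed under taking parents in $G'[Q]$. Such a set is determined by its sinks, which form an independent set of $G'[Q]$.

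Let $I(j)$ be the largest number of independent sets of $G'[Q]$ over cliques $Q$ with at most $j$ nodes. As long as at least $\delta m$ nodes of $Q$ remain, (T3) gives a node with at most $(1-p/2)j$ remaining non-neighbors. We count the independent sets that contain this node and then delete it. This yields
$$I(j)\le2^{\delta m}+j\,I\big((1-p/2)j\big),$$
and hence $I(n)\le2^{\delta m}(n+1)^{O(\ln n)}=2^{\delta m}e^{o(m)}$.

*Extensions with the gap.* For each $v\in R$, record in which adjacent groups it has parents and in which it has children. There are at most $4^k$ possibilities. The groups in which it has both are pairwise adjacent, since two nonadjacent ones would give a wrong triple at $v$. Together with the group of $v$, they give a clique $Q_v$ of $\Gamma-R$. Record the ancestors of $v$ in $Q_v$. Now each edge of $\Gamma$ that meets $R$ has only one possible direction.

Finally, record the ancestors of $c$ in $B$. If $b\in B$ is one of them, then $b$ is not a child of $a$ by acyclicity, and it is not a parent of $a$ by the definition of a gap. If $b$ is not one of them, then it is neither a parent nor a child of $c$. The records thus identify $m$ absent edges. So the extensions with the gap weigh at most
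$$w'\,16^kI(n)^3q^m .\tag{4}$$

We divide (4) by (3) and use $k=o(m)$. Different graphs $G'$ have disjoint sets of extensions, so summing over $G'$ proves the lemma. ∎

We can now prove the first main result.

*Proof of Theorem 2.* Since $\delta$ can be arbitrarily small, Lemmas 11 and 12 show that the members of $\mathcal A$ with a gap weigh at most $q^{m-o(m)}w(\mathcal A)$. By Lemma 8, all other members conform to $H$ and belong to $\mathcal G(H)$. The theorem follows because $\mathcal G(H)\subseteq\mathcal A$. ∎

Note that the proof also gives $w(\mathcal G(H))\ge(1-q^{m-o(m)})w(\mathcal A)$. Above the threshold, checking arcs and triples is therefore almost always enough to establish groupwise Markov equivalence.

## 5. Small Groups

Next, we prove Theorem 3. We construct a group DAG in which one v-structure forces the order of a large clique. We then show that most equivalent variable DAGs detach the clique from the v-structure, keeping only a few nodes to carry the dependencies between them.

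### 5.1. The Group DAG

Let $\ell=\ln m$ and $s=\lceil\ell\rceil$. Let $r$ be the least integer for which $k_0=(r-1)s+4$ satisfies $k_0\ln k_0\ge(1+\varepsilon/2)\lambda m$. For large $m$ we have $k_0\le k$. We leave $k-k_0$ groups isolated. This changes neither the compelled arcs nor the distribution on the other groups, so we may assume $k=k_0$. Then
$$k\ln k\ge(1+\varepsilon/2)\lambda m,\qquad k=\Theta(m/\ell),\qquad n\ln n=O(m^2).$$

The *top* of $H$ is a v-structure $X\to Z_0\leftarrow Y$. The other groups form the *body*, which is divided into *layers* $K_1,\dots,K_r$. The layer $K_1$ has one group, and every other layer has $s$ groups in a fixed order. Each layer $K_i$ has one distinguished group $Z_i$, and its other groups are called *plain*. The parents of a group in $K_i$ are

* the group $Z_{i-1}$,
* all plain groups of earlier layers, and
* all earlier groups of $K_i$.

These parents are pairwise adjacent, so the top is the only v-structure. The group $Z_{i-1}$ has no neighbor in $K_j$ for $j>i$. Hence rule R1 successively orients all arcs from $Z_{i-1}$ to $K_i$, and then all arcs from plain groups to later layers. Thus every arc of $H$ that is not within a layer is compelled.

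The plain groups are pairwise adjacent, and they contain all but $(r+3)m=O(n/\ell)$ nodes.

### 5.2. Many Equivalent Variable DAGs

**Lemma 13.** *For some $c_1=c_1(p)>0$ and all large $m$, we have $w(\mathcal G(H))\ge(c_1n)^nq^{m^2}$.*

*Proof.* Let $A$ be a plain group of $K_2$. It is adjacent to all other groups of the body. Choose three *special* nodes $z\in Z_1$ and $a,b\in A$, call the other nodes of the body the *bulk*, and fix a bulk node $z'\in Z_1$. Call a DAG on the top or on the bulk *full* if each of its nodes has a neighbor in every adjacent group of that part.

We build $G$ from three pieces.

1. On the top, take any full subgraph of a fixed acyclic orientation that agrees with $H$.
2. Order the bulk by listing its plain nodes in any order, followed by $Z_r,Z_{r-1},\dots,Z_1\setminus\{z\}$, each in a fixed order. Take any full subgraph of the resulting orientation.
3. Add the arcs from all nodes of $Z_0$ to $z$, the arcs $z\to a$ and $z\to b\leftarrow z'$, and the arcs from $a$ to all bulk nodes.

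A random subgraph fails to be full with probability at most $nkq^{m-2}=o(1)$. So the choices in step 1 weigh at least $1/2$. Step 2 has $(n-(r+3)m-2)!\ge n^ne^{-O(n)}$ distinct orientations, so by Lemma 9(b) its choices weigh at least $n^ne^{-O(n)}$. The edges that meet special nodes contribute a factor of at least $\min(p,q)^{3n}$. The remaining edges join $Z_0$ to $Z_1$ and contribute at least $q^{m^2}$. It remains to show that $G\in\mathcal G(H)$.

The order top, $z$, $a$, bulk, $b$ shows that $G$ is acyclic. The parents of a plain bulk node are plain. The parents of a bulk node of $Z_i$ lie in $Z_i$, in $Z_{i+1}$ and in the plain groups of layers up to $K_{i+1}$, as far as these exist. The parents of a special node lie in a single group. So every parent set in the body is a clique of $\Gamma$. The arcs between $Z_0$ and other groups agree with $H$. Hence $G$ is admissible. By Lemma 7, with parts $\{X,Y\}$, $\{Z_0\}$ and the body, all d-separations of $H$ hold in $G$.

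Conversely, let $U,V$ be d-connected given $S$ in $H$. If $\{U,V\}=\{X,Y\}$, then $S$ is nonempty. A node of $Z_0$ has parents in $X$ and $Y$ and descendants in every group of the body, so the connection holds in $G$.

Otherwise, by (F2), take a shortest path from $U$ to $V$ that avoids $S$ in the moral graph of $H$. It does not use the edge $X-Y$, so it is a chordless path of $H$. If it lies in the top, it is a single edge, and $G$ has a corresponding arc. If it lies in the body, fullness lets us follow it through the bulk from any bulk node of its first group. By admissibility this gives a path with no head-to-head node, which is active.

In the remaining case we may assume that the path is $Z_0,Z_1,\dots,V$, possibly preceded by $X$ or $Y$. We follow it in $G$ along a directed path as far as $z$. If $V=Z_1$, we are done. If $A\notin S$, we continue to $a$ and, unless $V=A$, to a bulk node of $V$. If $A\in S$, we continue with $z\to b\leftarrow z'$ and follow $Z_1,\dots,V$ through the bulk from $z'$. In each case the walk is active. ∎

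### 5.3. Few Variable DAGs Follow the Group DAG

Fix an order $\rho$ of $N$ that lists the groups one after another: first $X,Y,Z_0$, then the groups of $K_1,\dots,K_r$ in their order. An arc is *backward* if it disagrees with $\rho$.

**Lemma 14.** *Let $c_2=50/(pq)$. For every fixed $\gamma>0$ and all large $m$, the admissible DAGs with at most $2\gamma n^2$ backward arcs weigh at most $(c_2\gamma n)^nq^{m^2}$.*

*Proof.* Let $G$ be such a DAG. For $i\ge1$, let $E_i$ be the set of nodes in layer $K_i$ that have no parent in $Z_{i-1}$. Put $E=\bigcup_iE_i$ and $F_i=Z_i\setminus E_i$. Let $F_0$ be the set of nodes of $Z_0$ with neighbors in both $X$ and $Y$. By admissibility, these neighbors are parents.

Admissibility also shows that a node of $F_i$ has no parent in $K_{i+1}$. Hence
$$G\text{ has no arc between }F_i\text{ and }E_{i+1}\qquad(0\le i<r).\tag{5}$$
Write $f_i=|F_i|$. Fix a topological order $\sigma$ of $G$, and let $O$ be the orientation of $\Gamma$ that it induces.

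*Case 1: $f_j<k$ for some $j$.* Each node of $Z_0\setminus F_0$ has no neighbor in one of $X$ and $Y$. Record which one, together with the sets $F_i$. There are at most $3^n$ records. By (5), the number of absent edges identified by a record is at least
$$m(m-f_0)+\sum_{i<j}f_i(m-f_{i+1})\ \ge\ m(m-f_0)+m\sum_{i<j}(f_i-f_{i+1})\ \ge\ m^2-n .$$

By counting inversion tables, at most $\binom{n+d}{n}$ orders have at most $d$ inversions relative to $\rho$. For $d=\lfloor5\gamma n^2/p\rfloor$, this is at most $(15\gamma n/p)^n$. The DAGs for which $\sigma$ is such an order therefore weigh at most
$$3^n(15\gamma n/p)^nq^{m^2-n}=\big(45\gamma n/(pq)\big)^nq^{m^2}.$$

If $\sigma$ has more inversions, then $O$ has at least $4\gamma n^2/p$ backward arcs, because only $o(n^2)$ pairs are nonadjacent in $\Gamma$. By the Chernoff bound, $O_p$ keeps at most $2\gamma n^2$ of them with probability at most $e^{-\gamma n^2/2}$. These DAGs weigh at most $n!\,e^{-\gamma n^2/2}\le q^{m^2}$.

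*Case 2: $f_j\ge k$ for all $j$.* Now (5) identifies at least $k|E|$ absent edges. Let $J$ be the set of backward arcs of $O$ that join different layers and have their head outside $E$. These arcs are also absent from $G$, since a node in $K_i$ with a parent in $Z_{i-1}$ has no parent in a later layer.

Both sets of absent edges are determined by $\sigma$, $E$ and $F_0$. So the DAGs with $k|E|>m^2\ell$ or $|J|>m^2\ell$ weigh at most $n!\,2^nq^{m^2\ell}\le q^{m^2}$.

For the other DAGs, $|E|=O(m\ell^2)$. Every backward arc of $O$ lies in $J$, meets $E$, lies within a layer, or meets the top. Thus their number is at most
$$|J|+n|E|+nsm+3nm=O(nm\ell^2).$$
By Lemma 9(a), there are at most $m^ne^{O(n\ln\ell)}$ such orientations, and the subgraphs of each weigh $1$ in total. Since $n\ln\ell=o(m^2)$,
$$m^ne^{O(n\ln\ell)}=n^nq^{m^2}\exp\big(\lambda m^2-mk\ln k+o(m^2)\big)\le n^nq^{m^2}e^{-\varepsilon\lambda m^2/3}\le(\gamma n)^nq^{m^2}.$$
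Adding the four bounds proves the lemma. ∎

*Proof of Theorem 3.* Let $\gamma=c_1/(2c_2)$. By Lemmas 13 and 14, a DAG drawn from $P_H$ has more than $2\gamma n^2$ backward arcs with probability at least $1-2^{-n}$. Only $o(n^2)$ pairs of nodes lie within a group or a layer, so at least $\gamma n^2$ of these arcs run against compelled arcs. Each compelled arc accounts for at most $m^2$ of them. Hence at least $\gamma k^2$ compelled arcs are contradicted, while $H$ has fewer than $k^2$ arcs. ∎

## 6. Discussion

We asked whether the failure of the causal reading of group DAGs is exceptional or typical. For a fixed number of groups it is exponentially rare in the group size. This remains true, for every group DAG, until $k\ln k$ reaches $\lambda m$. Past that point, the most probable explanation of the same independencies may be one in which three variables carry the information that orients a large network, while the other variables ignore that orientation.

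Our proof also bears on the problem of generating variable DAGs for a given group DAG, raised in [12]. Suppose that all arcs of $H$ are compelled and that the hypothesis of Theorem 2 holds for $p=1/2$. Draw a uniform DAG within each group, for example by the method of [8], and include each arc along $H$ independently with probability $1/2$. The result is uniform on a subset of $\mathcal A$ that contains all DAGs without gaps. Its distribution is therefore within total variation distance $2^{-m+o(m)}$ of the uniform distribution on $\mathcal G(H)$.

The results have limitations. They are asymptotic, and they assume groups of equal size. They also keep $p$ fixed, so they do not cover priors whose sparsity grows with the number of variables. Nor do they cover priors that first draw an order of the variables [6]. Finally, the threshold is attained by a dense group DAG. It would be interesting to determine the critical group size for group DAGs of bounded degree.

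## Appendix A. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* By (F3), it suffices to show that in $G$ each group $B$ is d-separated from its earlier nonparents by its parents in $H$. Suppose that this fails for a group $B$ in the part $K$. The union $M$ of the groups in the parts up to $K$ is ancestral in $G$. By (F2), the moral graph of $G[M]$ has a path from $B$ to an earlier group that avoids the parents of $B$.

By admissibility, this path projects to a walk in the moral graph of $H[M]$. In that graph, take a shortest path from $B$ to an earlier group that avoids the parents of $B$. Its interior groups come after $B$, so they lie in $K$. Every edge added by moralization has both ends before $K$, so the path is a chordless path of $H$.

The path has an interior group, because its end is not a parent of $B$. Its latest interior group is then the middle of a v-structure, and the arc of this v-structure on the side of $B$ lies within $K$. This is a contradiction. ∎

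For Lemma 8 we need a walk that is active throughout an equivalence class. The next lemma is a walk version of known results on paths of definite status [13].

**Lemma 15.** *A shortest active walk between two given nodes of a DAG, given $S$, is a shortest active walk in every Markov equivalent DAG.*

*Proof.* By (F6), it is enough to consider the reversal of a covered arc $x\to y$. A shortest active walk contains none of the following subwalks, in either direction. In each case the stated replacement would give a shorter active walk.

1. The subwalk $z\to x\to y$ can be replaced by $z\to y$.
2. The subwalks $y\leftarrow x\to y$ and $x\to y\leftarrow x$ can be replaced by the single nodes $y$ and $x$, respectively. In the first, if $y\in S$ then both outer arcs point into $y$, and otherwise neither does. In the second, no outer arc points into $x$, by item 1.
3. The subwalk $x\to y\leftarrow z$ with $z\ne x$ can be replaced by $x\leftarrow z$. By item 1, this does not make $x$ head-to-head.

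So whenever the walk uses $x\to y$, each end of this arc is an end of the walk or has a different walk arc pointing away from it. The reversal therefore creates and destroys no head-to-head occurrence, and the walk stays active. The same argument applies to the reverse move, so the shortest lengths in the two DAGs are equal. ∎

*Proof of Lemma 8.* Since $G$ has no gap with $c=a$, every node has a neighbor in every adjacent group.

Next, we show that $G$ contradicts no compelled arc. Otherwise, let $A\to C$ be the first contradicted arc in a derivation by (F4), and let $c\to a$ be an arc of $G$ with $c\in C$ and $a\in A$.

* If $A\to C\leftarrow B$ is a v-structure, then $a$, $c$ and a neighbor of $c$ in $B$ form a wrong triple.
* In rule R1, with $B\to A$, a neighbor $b\in B$ of $a$ is a parent of $a$. Then $b\to a\leftarrow c$ is a wrong triple.
* In rule R2, with $A\to B\to C$, the node $a$ has no parent in $B$ and $c$ has no child in $B$. This is a gap.
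* In rule R3, with $A-B_i\to C$, the groups $B_1,A,B_2$ do not form a v-structure. So $a$ has no parent in one of the groups $B_i$. As $c$ has no child in that group, this is again a gap.

Thus $G$ conforms to $H$. By Lemma 7, applied to the chain components, every d-separation of $H$ holds in $G$.

Conversely, let $U_0,\dots,U_j$ be a shortest active walk between two groups given $S$ in $H$. By Lemma 15, it is a shortest active walk in every DAG equivalent to $H$. Choose nodes $u_i\in U_i$ successively so that they form a walk in $G$. We check each interior position $i$.

If $U_i\in S$, then both arcs of the walk point into $U_i$ in every equivalent DAG. They are compelled, so $u_i$ is head-to-head.

If $U_i\notin S$ and the groups $U_{i-1},U_{i+1}$ are distinct and nonadjacent, then $u_i$ is not head-to-head, by admissibility.

Finally, let $U_i\notin S$, with $U_{i-1}$ and $U_{i+1}$ equal or adjacent. Suppose that one of the two arcs points into $U_i$ in some equivalent DAG. Then the other points away, say $U_{i-1}\to U_i\to U_{i+1}$. By acyclicity, $U_{i-1}\to U_{i+1}$ is an arc, and it gives a shorter active walk. This is impossible, so both arcs are compelled away from $U_i$, and $u_i$ is not head-to-head.

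Hence $u_0,\dots,u_j$ is active given $\bigcup S$, and $G\in\mathcal G(H)$. ∎
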